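# Ladder Heights and the Accuracy of the Weighted Bootstrap for the Bickel–Rosenblatt Statistic with a Discontinuous Kernel

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We find the leading error of the weighted bootstrap, and of Efron's bootstrap, for the Bickel–Rosenblatt statistic and its Studentized version when the kernel jumps at the ends of its support and is smooth in between. The density is positive with a bounded second derivative, the weights have an exponential moment, and the bandwidth is $h=n^{-\delta}$ with $1/3<\delta<1$. For the uniform kernel the statistics are slightly randomized. The leading coverage error of the confidence band is an explicit multiple of $(\rho-\frac12)\sqrt{\log n/(nh)}$, where $\rho$ is a ladder height constant of the weights. Efron's bootstrap and Gaussian weights both undercover at exactly this order. Random signs have $\rho=\frac12$ and are more accurate by a power of $n$. A continuity correction that does not involve the density gives the same gain for the other weights.

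*Keywords and phrases:* Confidence band, coverage error, kernel density estimator, ladder height, weighted bootstrap.

*AMS Classification:* 62G09, 62G15, 62G07, 60G70.

## 1 Introduction

Suppose that a density $f$ is estimated from a random sample $X_1,\dots,X_n$ by
$$f_n(t)=(nh)^{-1}\sum_{i=1}^nK((t-X_i)/h).$$
A confidence band for $f$ on $[0,1]$ requires a quantile of one of the statistics
$$M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f(t)}}\,|f_n(t)-f(t)|,\qquad \widehat M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_n(t)}}\,|f_n(t)-f(t)|.$$
We work under the following conditions.

**Condition (K).** The kernel $K$ is a symmetric probability density that vanishes outside $[-A,A]$. Its restriction to $[-A,A]$ is twice continuously differentiable, and $K(A)>0$.

**Condition (f).** On an open interval containing $[0,1]$, the density $f$ is positive and has a bounded second derivative.

Condition (K) covers Rosenblatt's (1956) uniform kernel and all truncated Gaussian kernels. Put $\lambda=\int K^2$ and $a_n=\sqrt{2\log(1/h)}$. The first order theory is classical.

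**Theorem 1** (Bickel and Rosenblatt, 1973). *Assume (K) and (f), and let $f$, $f''$ and $(\sqrt f)'$ be bounded. If $h=n^{-\delta}$ with $1/5<\delta<1/2$, then for suitable constants $d_n$,*
$$P\{a_n(\lambda^{-1/2}M_n-d_n)\le x\}\to\exp(-2e^{-x}),\tag{1.1}$$
*and the same holds for $\widehat M_n$.*

The convergence in (1.1) is only logarithmic (Hall, 1991), which is the reason for resampling. Using the coupling of Horváth et al. (2000), Mojirsheibani (2010) proved that a weighted bootstrap has the limit (1.1). In his simulations it was far more accurate than that limit, as was the bootstrap of Efron (1979). A limit theorem cannot show how large the bootstrap error is, or which weights should be used.

The best bounds that we know under (K) have order $(nh)^{-1/2}$ up to logarithms. For bounds of this order see Hall (1991), or combine the coupling of Csörgő et al. (2000) with the anti-concentration inequality of Chernozhukov et al. (2014). Recent work on bootstrapping maxima obtains improvements by matching third moments; see Deng and Zhang (2020), Koike (2026) and Cattaneo et al. (2026). Koike's coverage expansion needs Stein kernels and an invertible covariance matrix, and does not apply here. Imai (2026) adjusts critical values for the effect of Studentization.

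In this article we identify the leading error under (K) and (f), for $1/3<\delta<1$. Matching third moments does not remove it. The error arises because $f_n$ moves near its largest deviation like a simple random walk, while the bootstrap estimator moves like a walk whose steps are the symmetrized weights. The maxima of these walks fall short of a Brownian maximum by different amounts.

For random walks, this shortfall is the subject of the corrected diffusion approximations of Chernoff (1965), Siegmund (1979), Siegmund and Yuh (1982) and Keener (2013). Noonan and Zhigljavsky (2018) use such a correction to approximate crossing probabilities for moving sums of normal variables. The constant $\rho$ below comes from this literature. Our task is to establish the correction for a non-Markov process, at a growing level, over a growing number of windows, and conditionally on the data.

## 2 Main Results

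Let
$$f_{nn}(t)=(nh)^{-1}\sum_{i=1}^nw_iK((t-X_i)/h).$$

**Condition (M).** The weights are independent of the data and are of one of two kinds.

(i) $w_i=1+\epsilon_i-\bar\epsilon$, where $\epsilon,\epsilon_1,\dots,\epsilon_n$ are i.i.d., $E\epsilon=0$, $E\epsilon^2=1$, and $Ee^{t|\epsilon|}<\infty$ for some $t>0$.

(ii) $(w_1,\dots,w_n)$ is multinomial with $n$ draws and equal probabilities. This is Efron's bootstrap. In this case $\epsilon$ denotes a Poisson(1) variable minus 1.

Given a random variable $\xi$, consider the random walk with steps $\pm\xi$, the sign being fair and independent of $\xi$. Let $H$ be its first strictly positive value, and put
$$\rho(\xi)=\frac{EH^2}{2EH},\qquad \rho=\rho(\epsilon).$$
For a fixed real $\gamma$ define
$$M_{nn}=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_n(t)}}\left\{|f_{nn}(t)-f_n(t)|+\frac{\gamma K(A)}{nh}\right\}.$$
Define $\widehat M_{nn}$ in the same way with $f_{nn}$ under the square root. A statistic is $+\infty$ if its denominator fails to be positive. The usual bootstrap has $\gamma=0$.

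**Convention.** If $K$ is the uniform kernel, an independent $N(0,(nh)^{-2/3})$ variable is added to each of $M_n,\widehat M_n,M_{nn},\widehat M_{nn}$. For every other kernel nothing is added. Section 2.2 shows why the uniform kernel needs this.

Let $B$ be a Brownian motion, let $P^*$ denote probability given the data, and put
$$\Gamma_n(x)=P\Big\{\max_{0\le s\le1/h}\Big|\int K(s-y)\,dB(y)\Big|\le x\Big\},\qquad \omega_n=\frac{K(A)}{\sqrt{nh}}\int_0^1\frac{dt}{\sqrt{f(t)}}.$$

**Theorem 2.** *Assume (K), (f) and (M), with the above convention, and let $h=n^{-\delta}$ with $1/3<\delta<1$. There is $c=c(\delta)>0$ such that*
$$\sup_x\big|P(M_n\le x)-\Gamma_n(x+\tfrac12\omega_n)\big|=O((nh)^{-1/2-c})\tag{2.1}$$
*and, with probability $1-O(n^{-p})$ for every $p$,*
$$\sup_x\big|P^*(M_{nn}\le x)-\Gamma_n(x+(\rho-\gamma)\omega_n)\big|\le(nh)^{-1/2-c}.\tag{2.2}$$
*The same statements hold for $\widehat M_n$ and $\widehat M_{nn}$.*

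**Corollary 2.1.** *Under the conditions of Theorem 2, fix $\alpha\in(0,1)$ and let $\hat x_\alpha$ be the conditional $(1-\alpha)$-quantile of $M_{nn}$. Put*
$$r_n=\Big(\rho-\gamma-\frac12\Big)K(A)\sqrt{\frac{2\log(1/h)}{\lambda nh}}\int_0^1\frac{dt}{\sqrt{f(t)}}.$$
*Then*
$$P(M_n\le\hat x_\alpha)=1-\alpha-\Big\{(1-\alpha)\log\frac1{1-\alpha}+o(1)\Big\}r_n+O((nh)^{-1/2-c}),$$
*and almost surely*
$$\sup_x|P^*(M_{nn}\le x)-P(M_n\le x)|=\{e^{-1}+o(1)\}|r_n|+O((nh)^{-1/2-c}).$$
*Either statistic, or both, may be replaced by its Studentized version.*

Thus the uncorrected bootstrap has error $o((nh)^{-1/2})$ if and only if $\rho=\frac12$. For any weights satisfying (M), the choice $\gamma=\rho-\frac12$ removes the leading error.

### 2.1 Proofs

We first study a Poisson model on one or two bandwidths. We cut it into small cells, and treat the cell totals by an Edgeworth expansion whose skewness term cancels between the two tails. The path inside the cell containing the maximum produces $\rho$. A Poisson approximation then joins the windows.

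**Notation.** After rescaling we may take $A=1/2$; only $h\asymp n^{-\delta}$ is used. We divide all statistics by $\sqrt\lambda$, and put
$$k=K/\sqrt\lambda,\qquad\kappa=k(1/2),\qquad\eta=(nh)^{-1/2}.$$
Since $\delta>1/3$, we can fix $b\in(0,1/10)$ with $h\le\eta^{1+2b}$ for large $n$. Let $\theta=\eta^{1+b}$. Write the randomization as $\sigma\zeta$ with $\zeta$ standard normal. Thus $\sigma\asymp\eta^{2/3}$ for the uniform kernel, and $\sigma=0$ otherwise.

A quantity is *negligible* if it is smaller than every negative power of $n$. **In this subsection $O(\cdot)$ hides a power of $\log n$ and a negligible additive term.** Bounds on random quantities, and inclusions between events, hold outside an event of negligible probability. Inside expectations, variables are truncated at such bounds. The exponent $c>0$ depends only on $\delta$ and may decrease from line to line. Other positive constants are written $c_0$ and $C$.

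A level $u\in(0,2\log n)$ is *admissible* if $e^{-u^2/2}=O(h)$. A *mark* is a random variable with $E\xi^2=1$ and $Ee^{|\xi|/C}\le C$; it need not be centered. All estimates are uniform in levels and marks.

For a function $Y$ on $[-\frac12,\frac52]$, integration by parts gives
$$\int k(s-x)\,dY(x)=\kappa\{Y(s+\tfrac12)-Y(s-\tfrac12)\}+\int_{s-1/2}^{s+1/2}k'(s-x)Y(x)\,dx.\tag{2.3}$$
The last term has Lipschitz constant at most $C\sup|Y|$, and is bounded by $C\sup_x|\int_{-1/2}^xY|$. Processes with jumps are taken upper semicontinuous, and we always use the leftmost maximizer.

Let $G(s)=\int k(s-x)\,dB(x)$ and $T\in\{1,2\}$. Let $M$ and $\tau$ be the maximum and maximizer of $G$ on $[0,T]$. Put $Q_T(u)=P(M>u)$ and $q=Q_2-Q_1$. The standard normal density and tail are $\phi$ and $\bar\Phi$.

**Lemma 2.1.** *(i) As $u\to\infty$, $q(u)\sim\kappa^2u\phi(u)$ and $q'(u)\sim-uq(u)$. At admissible levels $Q_T,Q_T',Q_T''$ are $O(h)$, and $P(M>u,\ \min_{[0,T]}G<-u)=O(h^2)$.*

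*(ii) Let $\mathcal T(r,y)$ be the event that $G(s)\ge M-y$ for some $s\in[0,T]$ with $|s-\tau|\ge r$. For admissible $u$, $w\le1/\log n$ and $n^{-2}\le r\le1$,*
$$P\{|M-u|\le w,\ \mathcal T(r,y)\}=O(hwy/\sqrt r).$$

*Proof.* (i) The covariance of $G$ is $1-\kappa^2|s|+o(|s|)$, so $Q_T(u)\sim T\kappa^2u\phi(u)$ by Pickands (1969). Projecting on $B(\frac52)-B(-\frac12)$ gives $G=v_0\zeta_0+G^\perp$ on $[0,2]$. Here $v_0=(3\lambda)^{-1/2}$, and $\zeta_0$ is standard normal and independent of $G^\perp$. Hence
$$Q_T(u)=E\,\bar\Phi\big((u-\max G^\perp)/v_0\big).\tag{2.4}$$
The bounds on derivatives follow from $|\bar\Phi^{(j)}(x)|\le C(1+|x|)^j\bar\Phi(x)$.

By (2.4), $e^{u^2/(2v_0^2)}Q_T(u)$ is a Laplace transform. Therefore
$$y\mapsto\log\{Q_T(u+y/u)/Q_T(u)\}+y^2/(2v_0^2u^2)$$
is convex. It converges to $-y$, so its derivative at zero converges, and $Q_T'\sim-uQ_T$. This gives the statements on $q$.

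Finally, $k\ge0$ implies $\operatorname{Var}(G(s)-G(t))\le2$. A union bound over a grid of mesh $(\log n)^{-5}$ gives the last assertion.

(ii) The event $\mathcal T=\mathcal T(r,y)$ depends only on $G^\perp$. Integrating over $\zeta_0$ bounds the probability by $O(w)P(M>u,\mathcal T)$.

Partition $[0,T]$ into intervals $I$ with lengths between $r/4$ and $r/2$. Let $\varphi_I$ be 1 on $I$, zero at distance at least $r/2$ from $I$, and linear in between. We solve $k*\psi=\varphi_I$ on $[-\frac12,T]$ with $\psi=0$ on $(-\infty,0]$. After differentiation the equation is
$$\kappa\psi(s+\tfrac12)=\varphi_I'(s)+\kappa\psi(s-\tfrac12)-\int_{s-1/2}^{s+1/2}k'(s-x)\psi(x)\,dx.$$
On successive unit intervals this is a Volterra equation of the second kind with a bounded kernel. So it has a solution with $\|\psi\|_2\le C/\sqrt r$. Consequently $G=G_I+v_I\zeta_I\varphi_I$ on $[0,T]$, where $v_I\ge c_0\sqrt r$ and $\zeta_I$ is standard normal and independent of $G_I$.

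Let $D_I=\max_IG-\max_{\{\varphi_I=0\}}G$. On $\{M>u,\mathcal T,\tau\in I\}$ we have $\max_IG>u$ and $0\le D_I\le y$. Given $G_I$, the conditions $\max_IG>u$ and $D_I\ge0$ put $\zeta_I$ in a half-line. The condition $D_I\le y$ puts it within $y/v_I$ of the end of that half-line. The normal hazard rate therefore gives
$$P(M>u,\mathcal T,\tau\in I)\le O(y/\sqrt r)\,P(M>u,\ \varphi_I(\tau)>0).$$
Sum over $I$, noting that the supports have bounded overlap. □

The next lemma uses reflection with an overshoot, an idea familiar from corrected diffusion approximations. We need a bound that is uniform in the marks and allows lattice laws.

**Lemma 2.2.** *Let $S$ be a compound Poisson process with rate $\mu\ge1$ and symmetric jumps $\pm\xi/\sqrt\mu$. Let $\psi(y,x)$ vanish unless $y>\max(x,0)$, and let $\psi$ and its derivatives up to order four be bounded by 1. With $\Psi(y,x)=\int_0^y\psi(z,x)\,dz$ and $\rho_\mu=\rho(\xi)/\sqrt\mu$,*
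$$\Big|E\Psi\big(\max_{[0,1]}S,S(1)\big)-E\Psi\big(\max_{[0,1]}B-\rho_\mu,B(1)\big)\Big|\le C\mu^{-3/4}.\tag{2.5}$$
*Moreover, $|\rho(\xi)-\rho(\xi')|\le C\|\xi-\xi'\|_2^{1/3}$ for any two marks.*

*Proof.* Since $P(|\xi|\ge\frac12)\ge c_0$, all ladder height renewal measures of the unscaled walk give mass at most $C$ to unit intervals. By duality (Feller, 1971, Chapter XII),
$$P(H>z)=\int P(\pm\xi>z+y)\,U(dy),$$
where $U$ is the renewal measure of the absolute weak descending ladder heights. Thus $H$, and hence the overshoot over any level, has uniformly exponential tails.

Let $o_y$ be the overshoot of the unscaled walk over $y$, and let $H_1,\dots,H_\nu$ be the ladder heights needed to exceed $y$. Then
$$\int_0^y(o_z-\rho(\xi))\,dz=\sum_{i\le\nu}\big(\tfrac12H_i^2-\rho(\xi)H_i\big)-\big(\tfrac12o_y^2-\rho(\xi)o_y\big).$$
The summands are centered, so Wald's second identity bounds the $L_2$ norm by $C\sqrt{1+y}$. If $O_y$ is the overshoot of $S$, this says
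$$\Big\|\int_0^y(O_z-\rho_\mu)\,dz\Big\|_2\le C\mu^{-3/4}\sqrt{1+y}.\tag{2.6}$$

Write $m=\max_{[0,1]}S$ and $x=S(1)$. Reflecting the increments after the first passage over $y$ gives
$$E\Psi(m,x)=\int_0^\infty E\big[\psi(y,2y+2O_y-x);\ m>y\big]\,dy.$$
Expand in the second argument about $2y+2\rho_\mu-x$. The quadratic remainder contributes at most $C/\mu$. The constant and linear terms vanish unless $x>y$, so the restriction $m>y$ can be dropped from them. Integration by parts in $y$, (2.6) and the Cauchy–Schwarz inequality bound the linear term by $C\mu^{-3/4}$. What remains is $EF(S(1))$, where
$$F(x)=\int_0^\infty\psi(y,2y+2\rho_\mu-x)\,dy.$$
We have $|F^{(4)}(x)|\le|x|$. The jumps of $S$ are symmetric, so a fourth order Taylor expansion of its generator gives $|EF(S(1))-EF(B(1))|\le C/\mu$. Reflection of $B$ at $y+\rho_\mu$ identifies $EF(B(1))$ with the second term of (2.5).

For the last assertion, fix a nonnegative $\psi\not\equiv0$ and use the same jump times and signs for both marks. By Doob's inequality and (2.5),
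$$\mu^{-1/2}|\rho(\xi)-\rho(\xi')|\le C\|\xi-\xi'\|_2+C\mu^{-3/4}.$$
Take $\mu=\max(1,\|\xi-\xi'\|_2^{-4/3})$. □

Now let $N\asymp nh$. Let $(x_i)$ be a Poisson process of intensity $N$ on $[-\frac12,\frac52]$, with i.i.d. marks $\xi_i$. Let $Y(x)$ be $N^{-1/2}\sum_{x_i\le x}\xi_i$ minus its mean.

Divide the interval into cells of length $\ell\asymp\eta^{a_0}$, with $1/\ell$ an integer. Here $a_0>0$ is a sufficiently small absolute constant; all exponents in factors $\ell^{-C}$ below are absolute. Obtain $Y'$ by adding to $Y$ an independent continuous function that is linear on each cell and has independent $N(0,N^{-1}\log^2n)$ increments over the cells.

**Lemma 2.3.** *There are a continuous process $B$, equal to $Y'$ at the ends of the cells, and a probability $P^\circ$ with the following properties.*

*(i) Under $P^\circ$, $B$ is a Brownian motion, and the increments of $(Y,Y',B)$ in different cells are independent.*

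*(ii) Let $z_i\sqrt\ell$ be the increments of $B$ over the cells, and put $\Xi=\sum_i(z_i^3-3z_i)/(6\sqrt{N\ell})$. Up to negligible total variation,*
$$dP=\{1+(E\xi^3)\,\Xi+O(\eta^2\ell^{-3})\}\,dP^\circ.$$

*(iii) The difference $D=Y'-B$ satisfies $\sup|D|=O(\eta)$ and $\sup_x|\int_{-1/2}^xD|=O(\eta\sqrt\ell)$.*

*Proof.* We use the dyadic scheme of Komlós et al. (1975), conditionally on the list of marks in each cell. Suppose that the points lying in a dyadic subinterval $I$ are known. The difference $T_I$ between the mark sums of its two halves is then a sum of these marks with independent fair signs. Let $\zeta_I$ be its randomized conditional quantile transform to $N(0,1)$. The $\zeta_I$ are i.i.d. and independent of the cell increments of $Y'$. Use them as Schauder coefficients of Brownian bridges, and add these bridges to the linear interpolation of $Y'$. This defines $B$.

For a sum $T_I$ of independent centered variables bounded by $L$, with variance $s^2$, Cramér's theorem in the form of Feller (1943) gives
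$$\big|\log\{P(T_I>sx)/\bar\Phi(x)\}\big|\le C(1+x^3)L/s,\qquad0\le x\le c_0s/L.$$
We may take $L=\log^2n$. If $s>L\log^2n$, this implies $T_I-s\zeta_I=O(1)$. Otherwise the same bound follows from Hoeffding's inequality. By Bernstein's inequality, $s=\sqrt{N|I|}+O(1)$.

So each of the first $\log_2N$ generations contributes $O(\eta)$ to $D$. On the remaining intervals both processes oscillate by $O(\eta)$. The integrals of $D$ over the cells are independent, centered and $O(\eta\ell)$. Hoeffding's inequality completes (iii).

With $\mu=N\ell$, each $z_i$ has characteristic function
$$\exp\big\{\mu E(e^{it\xi/\sqrt\mu}-1-it\xi/\sqrt\mu)-t^2\log^2n/(2\mu)\big\}.$$
Its modulus is at most $e^{-t^2/4}$ for $|t|\le c_0\sqrt\mu$, and has a negligible integral over the other $t$. Fourier inversion gives a uniform Edgeworth expansion of the density to every order. For $|z|\le\log n$ the density is therefore
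$$\phi(z)\{1+E\xi^3\,(z^3-3z)/(6\sqrt\mu)+O(1/\mu)\}$$
plus a negligible term. Define $P^\circ$ by making the $z_i$ standard normal and keeping all conditional laws given them. This gives (i), and multiplication over the $3/\ell$ cells gives (ii). □

By (ii), $P$ and $P^\circ$ have the same negligible events, and the probability bounds of Lemma 2.1 hold under both. Put
$$Z'=\int k(\cdot-x)\,dY'(x),\qquad M'=\max_{[0,T]}Z',\qquad\bar\rho=\kappa\rho(\xi)/\sqrt N.$$
By (2.3), $M'-M=O(\eta)$. The next lemma shows that its mean near a given high level is $-\bar\rho$, to leading order.

**Lemma 2.4.** *Let $u$ be admissible and $\eta\le w\le\ell$. Suppose that $|p(s,y)|\le I\{|y-u|\le w\}$ and $|p(s,y)-p(t,y)|\le|s-t|$. Then*
$$E^\circ[p(\tau,M)(M'-M+\bar\rho)]=O(hw\eta^{1+c}).$$

*Proof.* **Step 1: one cell.** Partition $[0,T]$ into intervals $J=[s_J,s_J+\ell]$. Both $J+\frac12$ and $J-\frac12$ are cells. For $0\le t\le\ell$ put
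$$S_J(t)=\kappa\{B(s_J+\tfrac12+t)-B(s_J+\tfrac12)-B(s_J-\tfrac12+t)+B(s_J-\tfrac12)\}.$$
Define $S'_J$ and $\tilde S_J$ in the same way from $Y'$ and $Y$. Let $m_J,m_J',\tilde m_J$ be the three maxima, and put $x_J=S_J(\ell)=S_J'(\ell)$ and $\Delta_J=m_J'-m_J=O(\eta)$. We claim that
$$E^\circ[\psi(m_J,x_J)(\Delta_J+\bar\rho)]=O(\eta^{5/4}\ell^{-C})\tag{2.7}$$
whenever $\psi(y,x)$ vanishes unless $y>\max(x,0)$ and has $C^4$ norm $O(\ell^{-4})$.

The process $\tilde S_J$ is compound Poisson, with rate $2N$ and symmetric jumps $\pm\kappa\xi/\sqrt N$. Also $S_J'(t)=\tilde S_J(t)+et/\ell$, where $e=O(\eta)$ is centered and independent of $\tilde S_J$. If $t'$ and $\tilde t$ are the maximizers of these two processes, then
$$0\le m_J'-\tilde m_J-e\tilde t/\ell\le|e|\,|t'-\tilde t|/\ell.$$

Suppose that $|t'-\tilde t|>2\sqrt\eta$. Then some interval of a fixed grid of mesh $\sqrt\eta$ separates the two points, and the maxima of $S_J$ on its two sides differ by $O(\eta)$. The Brownian increment over that interval has density at most $C\eta^{-1/4}$. Summing over the grid, this event has probability $O(\eta^{1/4})$.

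Let $\Psi$ be as in Lemma 2.2. Taylor's formula, followed by that lemma with $\mu=2N\ell$, now gives
$$E\Psi(m'_J,x_J)=E^\circ\Psi(m_J-\bar\rho,x_J)+O(\eta^{5/4}\ell^{-C}).$$
The path $S_J$ depends on the cell increments only through one difference $z_i-z_{i'}$. Given this difference, $\Xi$ has $P^\circ$-mean zero, by the symmetry $(z_i,z_{i'})\mapsto(-z_{i'},-z_i)$. So Lemma 2.3(ii) allows us to replace $E^\circ$ by $E$ on the right. Taylor's formula then gives (2.7) under $P$. Since $\Delta_J+\bar\rho=O(\eta)$, it also holds under $P^\circ$. From now on we work under $P^\circ$.

**Step 2: separating a cell from the rest.** Let $\mathcal O$ be $[-\frac12,\frac52]$ with the two cells $J\pm\frac12$ removed. Write
$$G=G_J+v\,\zeta_J+\bar G_J.$$
Here $G_J$ is the contribution of the two cells, $\zeta_J=|\mathcal O|^{-1/2}\int_{\mathcal O}dB$, and
$$v(s)=|\mathcal O|^{-1/2}\int_{\mathcal O}k(s-x)\,dx=v_0+O(\ell).$$
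The variables of the two cells, $\zeta_J$ and $\bar G_J$ are independent, and $G_J=O(\sqrt\ell)$.

As a function of $\zeta_J$, the maximum $M$ increases with slope $v_0+O(\ell)$. Put
$$\pi_J=v_0^{-1}\phi\big((u-\max\bar G_J)/v_0\big).$$
A change of variables shows that, for bounded $p_0$ supported by $[u-w,u+w]$,
$$\int p_0(M)\phi(\zeta_J)\,d\zeta_J=\pi_J\Big\{\int p_0+O(\sqrt\ell)\int|p_0|\Big\}.\tag{2.8}$$

Near either end of its support, $k$ differs from $\kappa$ by at most a constant times the distance to that end. Hence, for $|s-s_J|\le\sqrt\ell$,
$$G(s)-G(s_J)=\bar G_J(s)-\bar G_J(s_J)+S_J\big((s-s_J)^+\wedge\ell\big)+O(\ell).\tag{2.9}$$
By (2.3), $L_J(s)=G(s)-S_J(s-s_J)$ has Lipschitz constant $O(1)$ on $J$. In particular $\bar G_J$ oscillates by $O(\ell)$ on $J$.

With all times restricted to $[0,T]$, define
$$U_-=\max_{[s_J-\sqrt\ell,\,s_J]}\bar G_J-\bar G_J(s_J),\qquad U_+=\max_{[s_J+\ell,\,s_J+\sqrt\ell]}\bar G_J-\bar G_J(s_J+\ell),$$
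$$R_J=m_J-\max(U_-,\,x_J+U_+),$$
$$F_J=\{\bar G_J(s)\le\bar G_J(s_J)-\ell^{3/8}\text{ whenever }|s-s_J|\ge\sqrt\ell\}.$$
Let $y_1=\ell^{3/4}$. Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put
$$\chi_J=I(F_J)\,\chi\Big(\frac{m_J-U_-}{y_1}\Big)\chi\Big(\frac{m_J-x_J-U_+}{y_1}\Big).$$
This does not depend on $\zeta_J$. By (2.9), $\chi_J>0$ implies that $\tau\in J$ and $G\le M-y_1/2$ outside $J$. Thus $\sum_J\chi_J\le1$, and (2.8) with Lemma 2.1 gives
$$E^\circ\pi_J=O(h),\qquad\sum_JE^\circ[\pi_J\chi_J]=O(h).\tag{2.10}$$

Conversely, $\tau\in J$ implies $R_J\ge-y_1$. If in addition $F_J$ fails, then $\mathcal T(\sqrt\ell/2,2\ell^{3/8})$ occurs. Hence
$$1-\sum_J\chi_J\le I\{\mathcal T(\sqrt\ell/2,2\ell^{3/8})\}+\sum_JI\{F_J,\ |R_J|\le2y_1\}.$$
For $y\ge x_J^+$ we have $P^\circ(m_J>y\mid x_J)=\exp\{-y(y-x_J)/(\kappa^2\ell)\}$. The corresponding hazard rate is $O(\ell^{-1/2})$ in the range that is not negligible. So, given $x_J$ and $\bar G_J$, the probability of $|R_J|\le2y_1$ is $O(\ell^{1/4})$ times that of $R_J>2y_1$. On $F_J\cap\{R_J>2y_1\}$ we have $\chi_J=1$. Lemma 2.1(ii), (2.8) and (2.10) now give
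$$E^\circ\Big[1-\sum_J\chi_J;\ |M-u|\le w\Big]=O(hw\ell^{1/8}).\tag{2.11}$$

**Step 3: removing the drift.** Call the maximum *sharp* if
$$G(s)\le M-\ell^{1/4}|s-\tau|^{1/2}\quad\text{whenever }|s-\tau|\ge\eta^{3/2}.$$
Apply Lemma 2.1(ii) on dyadic scales. The probability that $|M-u|\le w$ and the maximum is not sharp is $O(hw\ell^{1/4})$.

Put $\tilde D(s)=\kappa\{D(s+\frac12)-D(s-\frac12)\}=O(\eta)$. By (2.3) and Lemma 2.3(iii), $Z'=G+\tilde D+O(\eta\sqrt\ell)$. Suppose that the maximum is sharp and $\chi_J>0$. Then $G+\tilde D$ has its maximum in $J$. On $J$, the four functions
$$G,\qquad G+\tilde D,\qquad G-L_J,\qquad G+\tilde D-L_J$$
all have their maxima within $\eta^{3/2}$ of $\tau$. There $L_J$ is constant up to $O(\eta^{3/2})$. The last two maxima are $m_J$ and $m_J'$, so
$$M'-M=\Delta_J+O(\eta\sqrt\ell).$$

**Step 4: summing over the cells.** By Step 3 and (2.11), the expectation in the lemma is
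$$\sum_JE^\circ[p(s_J,M)\chi_J(\Delta_J+\bar\rho)]+O(hw\eta\ell^{1/8}).$$
By (2.8) and (2.10), the sum equals
$$\sum_J\Big(\int p(s_J,y)\,dy\Big)E^\circ[\pi_J\chi_J(\Delta_J+\bar\rho)]+O(hw\eta\sqrt\ell).$$
Given $\bar G_J$, the factor $\pi_J$ is fixed. Since $U_\pm\ge0$, the factor $\chi_J$ is then a function of $(m_J,x_J)$ to which (2.7) applies. The last sum is therefore $O(hw\eta^{5/4}\ell^{-C})$, which suffices when $a_0$ is small. □

We can now expand the tail on a bounded window.

**Lemma 2.5.** *Let $(x_i)$ be a Poisson process with intensity $Na(x)$, where $N\asymp nh$ and $1+\theta\le a\le1+3\theta$, carrying i.i.d. marks. Let $Z(s)$ be $N^{-1/2}\sum_i\xi_ik(s-x_i)$ minus its mean. For admissible $u$ and $d=O(\sqrt\theta)$,*
$$P\Big\{\max_{[0,T]}Z+d+\sigma\zeta>u\Big\}=Q_T(u+\bar\rho-d)+(E\xi^3)\,\Sigma_T+O(h\eta^{1+c}),\tag{2.12}$$
*where $\Sigma_T=O(h\sqrt\eta)$ does not depend on $a$, $d$ or the law of the marks. Also $P(\max_{[0,T]}Z>u,\ \min_{[0,T]}Z<-u)=O(h^2)$.*

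*Proof.* Write $Z=Z_0+Z_1$, with independent parts of intensities $N$ and $N(a-1)$, and apply Lemma 2.3 to the first. Put $\eta_1=\eta/\ell$. The process $Z_2=Z'-Z_0$ is centered and independent of $Z_0$. It and its Lipschitz constant are $O(\eta_1)$, so $Z_0=G+O(\eta_1)$. Bernstein's inequality and (2.3) give, uniformly in $s$ and $t$,
$$Z_1(s)=O(\sqrt\theta),\qquad Z_1(s)-Z_1(t)=O\big(\sqrt{\theta|s-t|}+\eta\big).\tag{2.13}$$
Thus $Z=G+O(\sqrt\theta)$, and the last assertion follows from Lemma 2.1.

Let $M_0$ and $\tau_0$ be the maximum and maximizer of $Z_0$. Let $w$ be $\sqrt\theta$ times a large power of $\log n$. Lemma 2.1(ii) implies
$$P\{|M_0-u|\le w,\ Z_0(s)\ge M_0-y\text{ for some }|s-\tau_0|\ge r\}=O\big(hw(y+\eta_1)/\sqrt r\big),\tag{2.14}$$
because one of $s$ and $\tau_0$ is at distance at least $r/2$ from $\tau$.

**Step 1: $Z_1$ smooths the level.** The variable $V_s=Z_1(s)+\sigma\zeta$ has variance $v_s^2\asymp\theta$ and third cumulant $c_s=O(\eta\theta)$. Its characteristic function has modulus at most
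$$\exp\Big\{-N\theta\,E\!\int\big(1-\cos(t\xi k(x)/\sqrt N)\big)dx-\tfrac12\sigma^2t^2\Big\}.$$
This is at most $e^{-c_0\theta t^2}$ for $|t|\le c_0\sqrt N$, and is negligible for larger $|t|$. For the uniform kernel the latter is due to $\sigma$. For any other kernel, $k'\ne0$ on some interval, so $\int(1-\cos zk(x))\,dx$ is bounded below when $|z|$ is bounded below.

Esseen's smoothing inequality now gives
$$P(y+V_s+d>u)=g(s,y)+O\big((N\theta)^{-1}\big),\tag{2.15}$$
where
$$g(s,y)=\bar\Phi(z)+\frac{c_s}{6v_s^3}(z^2-1)\phi(z),\qquad z=\frac{u-d-y}{v_s}.$$
The derivative $\partial_y^jg$ is $O(\theta^{-j/2})$. So is its Lipschitz constant in $s$, since $k^2$ and $k^3$ have bounded variation. For $|y-u|>w/2$, the error in (2.15), the difference $g-I\{y>u\}$ and all these derivatives are negligible. By (2.15), $V_s$ falls in any given interval of length $y$ with probability
$$O\big(y/\sqrt\theta+(N\theta)^{-1}\big).\tag{2.16}$$

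**Step 2: only $Z_1(\tau_0)$ matters.** Let $R=\max Z-M_0-Z_1(\tau_0)\ge0$. Dropping $R$ changes the event in (2.12) only if $|M_0-u|\le w$ and
$$0\le u-d-M_0-V_{\tau_0}<R.\tag{2.17}$$
Let $\varrho$ be the largest distance $|s-\tau_0|$ at which $M_0-Z_0(s)$ does not exceed the increment bound in (2.13). It depends only on $Z_0$, and the maximizer of $Z$ lies within $\varrho$ of $\tau_0$.

For dyadic $r\ge\eta^{3/2}$, the event $\{|M_0-u|\le w,\ r<\varrho\le2r\}$ has probability $O(hw(\sqrt\theta+\eta_1/\sqrt r))$ by (2.14). On this event $R=O(\sqrt{\theta r}+\eta)$. By (2.16), its contribution to the probability of (2.17) is
$$O\big(h(\sqrt\theta+\eta_1/\sqrt r)(\sqrt{\theta r}+\eta)\big)=O\big(h(\theta+\eta^{5/4}/\ell)\big).$$

Next let $\varrho\le2\eta^{3/2}$. Between jumps, $Z_1$ has slope $O(\sqrt N\theta)=O(1)$. If it has no jump within $2\eta^{3/2}$ of $\tau_0$, then $R=O(\eta^{3/2})$, and (2.16) gives a contribution $O(h\eta^2/\sqrt\theta)$. If it has such a jump, then $R=O(\eta)$. The expected number of these jumps is $O(N\theta\eta^{3/2})$. By Mecke's formula, adding the point responsible for a jump only translates $V_{\tau_0}$. So (2.16) bounds this contribution by $O(h\eta\cdot N\theta\eta^{3/2})=O(h\eta^{3/2})$.

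The left side of (2.12) is therefore $Eg(\tau_0,M_0)+O(h\eta^{1+c})$.

**Step 3: passing to $G$.** Let $\tau'$ maximize $Z'$. Integrating (2.14) over $r$ gives
$$E\big[|\tau'-\tau_0|+|\tau-\tau_0|;\ |M_0-u|\le w\big]=O(hw\eta_1).$$
Also $M'=M_0+Z_2(\tau_0)+O(\eta_1|\tau'-\tau_0|)$, and $Z_2(\tau_0)$ is centered given $Z_0$. Taylor's formula yields
$$Eg(\tau_0,M_0)=Eg(\tau,M')+O\big(h\eta_1^2/\sqrt\theta+hw\eta_1\big).$$
Put $\Sigma_T=E^\circ[\Xi;M>u]=O(h\eta\ell^{-3/2})$. By Lemma 2.3(ii),
$$Eg(\tau,M')=E^\circ g(\tau,M')+(E\xi^3)\,\Sigma_T+O(hw\eta\ell^{-C}).$$
Apply Taylor's formula again, and Lemma 2.4 with $p$ a multiple of $\partial_yg$ restricted to $|y-u|\le w$. This gives
$$E^\circ g(\tau,M')=E^\circ g(\tau,M-\bar\rho)+O(h\eta^{1+c}).$$
By (2.15), the last expectation equals, up to the same error,
$$P^\circ(M-\bar\rho+V_\tau+d>u)=E^\circ\bar\Phi\big((u+\bar\rho-d-V_\tau-\max G^\perp)/v_0\big).$$
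Given $G^\perp$, the variable $V_\tau$ is centered with variance $O(\theta)$. Removing it costs $O(h\theta)$, and (2.4) gives (2.12). □

The next lemma joins the windows. It combines the usual declumping of exceedances (Piterbarg, 1996) with a form of the Chen–Stein argument (Arratia et al., 1989).

**Lemma 2.6.** *Let $m=\lfloor1/h\rfloor$. Let $V_1,\dots,V_{m+1}$ be random variables and $\mathcal F_1,\dots,\mathcal F_m$ be $\sigma$-fields, jointly independent of $\zeta$. Put $V_{j,1}=V_{j+1}$, $V_{j,2}=\max(V_j,V_{j+1})$ and*
$$\Pi_T(v)=\sum_{j\le m}P(V_{j,T}>v\mid\mathcal F_j).$$
*Suppose that, for a constant $\nu=O(\eta)$ and all admissible $u$:*

*(a) $V_i$ is within $\theta$ of an $\mathcal F_j$-measurable variable if $i\le j-2$ or $i\ge j+3$;*

*(b) $P(V_{j,2}>u\mid\mathcal F_j)=O(h)$;*

*(c) $E_\zeta\Pi_T(u-\sigma\zeta)=2h^{-1}Q_T(u+\nu)+O(\eta^{1+c})$ for $T=1,2$.*

*Then, with $\Lambda=2q/h$ and the maximum taken over either $j\le m$ or $j\le m+1$,*
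$$P(\max_jV_j+\sigma\zeta\le u)=e^{-\Lambda(u+\nu)}+O(\eta^{1+c}).$$

*Proof.* Put $\bar u=u-\sigma\zeta$. By (b) and (c), for $y\le1/\log n$,
$$P(\min_i|V_i-\bar u|\le y)=O(y+\eta^{1+c}).\tag{2.18}$$
Let $A_j=\{V_j>\bar u\ge V_{j+1}\}$, $W=\sum_{j\le m}I(A_j)$ and $W_j=\sum_{|i-j|\ge3}I(A_i)$. The required probability is $P(W=0)+O(h)$. Adjacent $A_j$ are disjoint, and (a) and (b) give $P(A_j\cap A_{j+2})=O(h^2)$. For $0\le t\le1$, therefore,
$$\frac d{dt}Et^W=\sum_jE[I(A_j)t^{W_j}]+O(h).$$

Replace the $V_i$ in $W_j$ by the variables in (a). This changes $W_j$ only on an $\mathcal F_j$-measurable event, whose probability is $O(\eta^{1+c})$ by (2.18); here $\zeta$ is included in the conditioning. Condition on $\mathcal F_j$ and $\zeta$, and then undo the replacement. By (b), the total cost is $O(\eta^{1+c})$. Replacing $W_j$ by $W$ then costs $O(h^2)$ for each $j$. With $\Pi=\Pi_2-\Pi_1$ we obtain
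$$\frac d{dt}Et^W=E[\Pi(\bar u)t^W]+O(\eta^{1+c}).$$

If $\sigma=0$, (c) replaces $\Pi(\bar u)$ by $\Lambda(u+\nu)$. If $\sigma>0$, (c) and the monotonicity of $\Pi_T$ give $\Pi(\bar u)-\Lambda(u+\nu)=O(\sigma)$. By (2.18), $W$ differs from its version at level $u$ with probability $O(\sigma)$. That version is independent of $\zeta$, so (c) gives the same replacement at an extra cost $O(\sigma^2)$. Solving the resulting differential equation, with $Et^W=1$ at $t=1$, proves the lemma. □

**Proof of Theorem 2.** Apply Lemma 2.6 to $V_j=\max_{[j-1,j]}|G|$, with $\sigma=\nu=0$ and $\mathcal F_j$ generated by the distant increments of $B$. At admissible levels this gives
$$\Gamma_n(\sqrt\lambda\,u)=e^{-\Lambda(u)}+O(\eta^{1+c}).\tag{2.19}$$
The quantity $e^{-\Lambda(u)}$ is negligible when $e^{-u^2/2}=h\log^2n$, and $1-e^{-\Lambda(u)}$ is negligible when $u=\log n$. By monotonicity it suffices to treat the levels between these two, on a grid of mesh $1/n$.

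For the statistic under study, let $V_j$ be its supremum over $t\in h[j-1,j]$, divided by $\sqrt\lambda$ and not randomized. We verify (a)–(c). Put
$$\Omega_j=h[j-\tfrac32,j+\tfrac32],\qquad\Omega=\bigcup_{j\le m}\Omega_j,\qquad N_j=(1-2\theta)nhf(jh).$$
The complement of $\Omega$ has probability at least $c_0$. For $t=hs$ let
$$z(s)=\sqrt{\frac{nh}{\lambda f(t)}}\,(f_n-f)(t),\qquad z^*(s)=\sqrt{\frac{nh}{\lambda f(t)}}\,(f_{nn}-f_n)(t).$$
The bias of $z$ is $O(h^2/\eta)=O(\theta)$. On $[j-1,j+1]$,
$$u\sqrt{f_n/f}=u+\beta z+O(\theta),\qquad u\sqrt{f_{nn}/f}=u+\beta(z+z^*)+O(\theta),\tag{2.20}$$
where $\beta=\frac12u\sqrt{\lambda/N_j}=O(\eta)$. Replacing $u$ by $\bar u$ changes $\beta$ by $O(\theta)$. Errors of order $\theta$ in a process or a level change (2.12) by $O(h\theta)$, and may be ignored. Finally, Taylor's formula gives, for any constant $\rho_0$,
$$\sum_{j\le m}Q_T\big(u+\rho_0\kappa/\sqrt{N_j}\big)=h^{-1}Q_T\big(u+\rho_0\omega_n/\sqrt\lambda\big)+O(\theta).\tag{2.21}$$

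**The sample.** Let $\mathcal F_j$ be generated by the sample points in $\Omega\setminus\Omega_j$. Then (a) holds. Given $\mathcal F_j$, the number of points in $\Omega_j$ is binomial, with $n'\ge c_0n$ trials and mean
$$\mu=(1+e)\,nP(X_1\in\Omega_j),\qquad e=O(n^{-1/2}).$$
The ratio of this law to the Poisson($\mu$) law at $i$ is
$$\frac{P\{\mathrm{Poisson}(n'-\mu)=n'-i\}}{P\{\mathrm{Poisson}(n')=n'\}}=1+O(h)\qquad\text{if } i-\mu=O(\sqrt{nh}),\tag{2.22}$$
by Stirling's formula. At a cost $O(h^2)$ we may thus take the points in $\Omega_j$ to be Poisson with intensity $(1+e)nf$.

Then $z=Z+e\sqrt{N_j/\lambda}+O(\theta)$, where $Z$ is as in Lemma 2.5 with $\xi=1$. By (2.20), with or without Studentization, the upper and lower exceedances have the form (2.12). Their marks are $+1$ and $-1$, and their shifts $d$ are opposite and $O(\sqrt\theta)$. They occur together with probability $O(h^2)$.

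On adding the two expansions, the terms containing $\Sigma_T$ cancel, as do the terms linear in $d$. Since $\rho(\pm1)=\frac12$,
$$P(V_{j,T}+\sigma\zeta>u\mid\mathcal F_j)=2Q_T\big(u+\tfrac12\kappa/\sqrt{N_j}\big)+O(h\eta^{1+c}).$$
With (2.21), this proves (b) and (c), and hence (2.1).

**The bootstrap: reduction to independent weights.** Work given the data. In case M(i), let $\mathcal F_j$ be generated by the $\epsilon_i$ with $X_i\notin\Omega_j$. The remaining ones contribute $O(h\eta)$ to $\bar\epsilon$, and so change $z^*$ by $O(h)$ on distant windows. In case M(ii), let $\mathcal F_j$ be generated by the $w_i$ with $X_i\in\Omega\setminus\Omega_j$. In both cases (a) holds.

For $e=O(n^{-1/2})$, let $\epsilon^{(e)}$ be $\epsilon+e$ in case M(i), and a Poisson($1+e$) variable minus 1 in case M(ii). Let $p_{j,T}(e,v)$ be the probability, given the data, that $V_{j,T}>v$ when the $w_i-1$ are i.i.d. copies of $\epsilon^{(e)}$. It depends only on the points in $\Omega_j$. We claim that there is a random $e\in h\eta\mathbb Z$, with $e=O(n^{-1/2})$ and common to all $j$, such that
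$$(1-O(h))\,p_{j,T}(e,v+\theta)\le P^*(V_{j,T}>v\mid\mathcal F_j)\le(1+O(h))\,p_{j,T}(e,v-\theta)\tag{2.23}$$
up to negligible terms.

In case M(i), take the grid point nearest to $-\bar\epsilon$. In case M(ii), (2.22) makes the weights in $\Omega_j$ conditionally i.i.d. Poisson($1+e_j$), up to a likelihood ratio $1+O(h)$. Here $1+e_j$ is the average weight of the observations outside $\Omega\setminus\Omega_j$. It differs by $O(h\eta)$ from the average weight outside $\Omega$, which determines our choice of $e$. Such a change in the means of $O(nh)$ Poisson variables has likelihood ratio $1+O(h)$. This proves (2.23).

**The bootstrap: the mean.** Fix $e$, and let the sample size be Poisson($n$) for the moment, keeping the normalization by $n$. The pairs $(X_i,w_i-1)$ then form a marked Poisson process.

By (2.20), the upper and lower exceedances concern the processes $\pm z^*-\beta z$. They have the form (2.12), with marks
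$$\xi_\pm=\frac{\pm\epsilon^{(e)}-\beta}{\|\pm\epsilon^{(e)}-\beta\|_2}$$
and shifts
$$d_\pm=\gamma\kappa/\sqrt{N_j}\pm\big(e\sqrt{N_j/\lambda}-\iota\beta u\big).$$
Here $\iota=0$ for $M_{nn}$ and $\iota=1$ for $\widehat M_{nn}$. The two norms are $1+O(\theta)$, and $E\xi_+^3+E\xi_-^3=O(\eta)$. The marks can be coupled with $\pm\epsilon$ at $L_2$ distance $O(\sqrt\eta)$, so Lemma 2.2 gives $\rho(\xi_\pm)=\rho+O(\eta^{1/6})$.

The sum of the two processes is $O(\eta)$, so both exceedances occur with probability $O(h^2)$. Adding the two expansions gives
$$E\,p_{j,T}(e,u-\sigma\zeta)=2Q_T\big(u+(\rho-\gamma)\kappa/\sqrt{N_j}\big)+O(h\eta^{1+c}).\tag{2.24}$$

**The bootstrap: concentration.** Order the points of $\Omega_j$. By Komlós et al. (1975, 1976), the centered partial sums of their weights can be coupled with a Brownian motion within $O(1)$. In case M(ii) we apply their theorem to a unit Poisson process. In bandwidth units, the counting function of the points is within $O(\sqrt{nh})$ of a line of slope $N_j$. The Brownian modulus of continuity and (2.3) therefore give a coupling, conditional on the data, with $z^*=G+O(\sqrt\eta)$. By Lemma 2.1,
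$$p_{j,T}(e,v)=2Q_T(v)+O(h\sqrt\eta).$$
With (2.23), this proves (b).

The variables $E_\zeta p_{j,T}(e,u-\sigma\zeta)$ are independent along each residue class of $j$ modulo 3. By Hoeffding's inequality, their sum differs from its mean by
$$O(\sqrt m\,h\sqrt\eta)=O(\sqrt{h\eta})=O(\theta).$$
This holds simultaneously on our grids of $e$ and $u$. It remains true for sample size $n$, which has Poisson probability at least $c_0/\sqrt n$.

Together with (2.21), (2.23) and (2.24), this proves (c) with $\nu=(\rho-\gamma)\omega_n/\sqrt\lambda$. By Markov's inequality, all exceptional events have negligible $P^*$-probability, outside a negligible set of samples. Lemma 2.6 under $P^*$, and (2.19), now give (2.2). □

**Proof of Corollary 2.1.** By Lemma 2.1(i), uniformly over admissible levels,
$$\frac d{du}e^{-\Lambda(u)}=(1+o(1))\,u\Lambda(u)e^{-\Lambda(u)}.$$
The maximum of this derivative is $(e^{-1}+o(1))a_n$. The second assertion follows from Theorem 2, (2.19) and the Borel–Cantelli lemma.

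Let $u_\alpha$ be the admissible solution of $e^{-\Lambda(u)}=1-\alpha$. Within $O(\eta)$ of $u_\alpha$, the derivative is asymptotic to $a_n(1-\alpha)\log\frac1{1-\alpha}$. By (2.2),
$$\hat x_\alpha=\sqrt\lambda\,u_\alpha-(\rho-\gamma)\omega_n+O(\eta^{1+c})$$
outside a negligible event. Insert the resulting nonrandom upper and lower bounds for $\hat x_\alpha$ in (2.1). □

### 2.2 Examples

The table lists four choices of weights, with $\gamma=0$.

| Weights | $\rho$ | Coverage error |
|---|---|---|
| Random signs, $\epsilon=\pm1$ | $1/2$ | $O((nh)^{-1/2-c})$ |
| Standard normal | $0.5826\ldots$ | negative, of order $\sqrt{\log n/(nh)}$ |
| Efron's bootstrap | about $0.69$ | negative, of order $\sqrt{\log n/(nh)}$ |
| $P(\epsilon=0)=\frac23$, $P(\epsilon=\pm\sqrt3)=\frac16$ each | $\sqrt3/2$ | negative, of order $\sqrt{\log n/(nh)}$ |

In the first and last rows the ladder height is constant. The normal value is due to Chernoff (1965). The last weights share five moments with the normal law, yet their leading error is more than four times as large.

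For Efron's bootstrap, $H$ is a positive integer that exceeds 1 with positive probability, which proves $\rho>\frac12$. The tabulated value is numerical. By the Wiener–Hopf factorization, $\sum_{j\in\mathbb Z}E(|\epsilon|-|j|)^+z^j$ is proportional to $t(z)t(1/z)$, where $t(z)=\sum_{j\ge0}P(H>j)z^j$. Solving gives $P(H>j)\approx0.1392,\ 0.0315,\ 0.0059,\ 0.0009$ for $j=1,\dots,4$. So the normal weights used by Mojirsheibani (2010) have about 43% of the leading error of Efron's bootstrap.

The randomization for the uniform kernel cannot be dropped from (2.1) in general. If $f$ is constant near $[0,1]$, the unrandomized $M_n$ takes its values in two arithmetic progressions with span of order $(nh)^{-1/2}$. Its distribution function is then constant on intervals over which $\Gamma_n$ increases by an amount of order $\sqrt{\log n/(nh)}$. On the other hand, convolution does not increase the Kolmogorov distance. The second formula of Corollary 2.1 therefore remains a lower bound for the unrandomized statistics.

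These results are asymptotic, and the leading term is proportional to the jump $K(A)$. For a Gaussian kernel truncated at $\pm5$ the jump is about $1.5\times10^{-6}$, so the term will not be visible at ordinary sample sizes. We have not optimized the exponent $c$, and the proof does not cover continuous kernels or $\delta\le1/3$.
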